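# Random Tangential Directions for Vector-Valued Rational Functions with Applications in Rational Krylov Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the approximation power of rational functions with $k$ components when every pole carries one random tangential direction. For $N$ arbitrary distinct poles outside the unit disc and independent, uniformly distributed directions, we show that, with high probability, the relative least-squares error for the Cauchy kernel on the unit circle is the $k$th root of the scalar error. This holds up to a factor polynomial in $k$, $N$ and the reciprocal hyperbolic distance from the singularity of the kernel to the poles. The poles may cluster arbitrarily. For matrices with numerical range in a given convex set, it follows that tangential rational Krylov subspaces with random directions attain the worst-case convergence rate per basis vector of block subspaces, and that no other directions improve this rate. We also prove the $k$th-root law for interpolation in distinct complex nodes, provided that the problem stays solvable under small changes of the weights and directions, as it does for random data. Finally, we bound the inverses of random Cauchy-like and block Krylov matrices by the $k$th roots of their scalar counterparts, up to a polynomial in $k$, the size and the reciprocal of the smallest gap between the points.

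## 1. Introduction

Much of the convergence theory of rational approximation reduces to one question: how well can the Cauchy kernel $(z-t)^{-1}$ be approximated by functions with prescribed poles $\zeta_1,\dots,\zeta_N$? For scalar functions the answer is classical [2]. On a compact convex set $\mathbb E$, for example, the error is governed by

$$
\mathcal B(t)=\prod_{j=1}^N e^{-g(t,\zeta_j)}, \tag{1}
$$

where $g$ is the Green function of the complement of $\mathbb E$. This product underlies the error bounds for rational Krylov methods of Beckermann and Reichel [3] and of Druskin, Knizhnerman and Simoncini [4]. The same bounds hold for $k$ right-hand sides if every pole is used for all of them, which takes $kN$ basis vectors.

Tangential methods use each pole only once, in a direction $d_j\in\mathbb C^k$. They are standard in model reduction [5] and in the Loewner framework [6]. Druskin, Simoncini and Zaslavsky [7] select the directions adaptively, and tangential ADI iterations were developed in [8, 9]. Error bounds for sketched variants are given in [10, 11]. The bound in [11] contains, next to a factor determined by the poles, a term that depends on the directions that were used. Vermeiren [1] constructs orthonormal bases of the underlying spaces of vector-valued rational functions and tests his algorithms with random weights and directions. We are not aware of an a priori convergence rate for this simplest choice.

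The closest results concern polynomials. Peng and Vempala [12] and Chen, Epperly, Meyer, Musco and Rao [13] bound the inverse of a square random block Krylov matrix with $\ell$ blocks. Their bounds involve the smallest eigenvalue gap to a power proportional to $\ell$.

The difficulty is that the scalar error function becomes a $k\times k$ matrix function. The poles fix its determinant, but the error is its largest singular value. As a product of many random factors, this matrix might be expected to be exponentially ill-conditioned. We show that its condition number is only polynomial, so that **every singular value is close to the $k$th root of the scalar error**. There are three main results.

- For distinct poles and independent uniform directions, the law holds for best approximation on the unit circle, with no separation condition on the poles (Theorem 3.3).
- For the same directions and any matrix with numerical range in $\mathbb E$, the Galerkin error of the tangential rational Krylov subspace is at most $\mathcal B(t)^{1/k}$ times an explicit prefactor. The exponent $1/k$ is the best possible in the worst case, even for directions adapted to the matrix (Theorem 4.1).
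- For interpolation in distinct complex nodes, the law holds whenever the data are not close to a breakdown, in particular for random data (Theorem 5.4).

The way in which the randomness enters matters. If random directions are applied to the current residual, rather than to the original right-hand sides, the least-squares error is exponentially larger (Proposition 3.6).

Both conditioning theorems rest on one idea. We select a subset of the given points by a weighted Fekete problem [15], with weights taken from the matrix function itself. Dividing by the scalar function with these zeros leaves a matrix function whose residues are bounded, and so are those of its inverse.

Section 2 fixes the setting. Section 3 treats best approximation on the unit circle, and Section 4 transfers the result to Krylov subspaces. Section 5 deals with arbitrary nodes and weights, and Section 6 draws the consequences for interpolation and conditioning. Section 7 concludes. All results concern exact arithmetic, and $\|\cdot\|$ is the Euclidean or spectral norm.

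## 2. Problem formulation

Throughout, $k\ge2$ and $0<\delta<1$.

**Definition 2.1.** Let $\ell\ge0$, let $\zeta_1,\dots,\zeta_N\in\mathbb C$ be distinct poles, and let $d_1,\dots,d_N\in\mathbb C^k$ be nonzero tangential directions. We put

$$
\mathcal R=\Big\{p(z)+\sum_{j=1}^N\frac{\alpha_jd_j}{z-\zeta_j}\;:\;p\in\mathbb C[z]^k,\ \deg p<\ell,\ \alpha_j\in\mathbb C\Big\}.
$$

This space has dimension $n=k\ell+N$, which we assume to be positive. The choice $\ell=1$ gives the space of [1], and $N=0$ gives vector-valued polynomials. We call the directions *uniformly random* if they are independent and uniformly distributed on the unit sphere of $\mathbb C^k$.

**Example 2.2.** If every $d_j$ is a coordinate vector, the poles are split into $k$ groups, one per component. The product (1) splits into $k$ factors, and the largest of them determines the error. That factor is at least $\mathcal B(t)^{1/k}$. To come close to this value for all relevant $t$, the partition must be designed for the poles at hand. If all directions equal $e_1$, the poles do not help the other components at all.

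For general directions, the error in approximating $(z-t)^{-1}I_k$ column by column is described by a $k\times k$ matrix function with known determinant. All singular values of an invertible $k\times k$ matrix $T$ lie within a factor $\operatorname{cond}T=\|T\|\|T^{-1}\|$ of their geometric mean $|\det T|^{1/k}$. This leads to the following problem.

**Problem 2.3.** Bound the condition number of the error matrix function for arbitrary distinct poles and random directions.

We will use the following observation repeatedly. If a matrix function has a simple pole with a residue of rank at most one, then each of its minors has at most a simple pole there.

## 3. Best approximation on the unit circle

Let $\ell=0$, $|\zeta_j|>1$ and $\|d_j\|=1$, and put $a_j=1/\bar\zeta_j$. Then $\mathcal R$ is spanned by the functions $d_j/(1-\bar a_jz)$. In this form we also allow $a_j=0$. We regard $\mathcal R$ as a subspace of the Hardy space $H^2$ of $\mathbb C^k$-valued functions on the unit disc $\mathbb D$. Write

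$$
b_j(z)=\frac{z-a_j}{1-\bar a_jz},\qquad B_S=\prod_{j\in S}b_j,\qquad B=\prod_{j=1}^Nb_j .
$$

The Blaschke–Potapov product [14] of the data is $\Theta=\Theta_N$, where $\Theta_0=I$ and

$$
\Theta_j=\Theta_{j-1}\big(I+(b_j-1)u_ju_j^H\big),\qquad u_j=\frac{\Theta_{j-1}(a_j)^Hd_j}{\|\Theta_{j-1}(a_j)^Hd_j\|}. \tag{2}
$$

Since $\det\Theta_j=b_1\cdots b_j$ and the points are distinct, the recursion is well defined. The function $\Theta$ is unitary on the unit circle.

The $j$th factor maps $H^2$ onto $\{f:u_j^Hf(a_j)=0\}$. By induction,

$$
\Theta H^2=\{f\in H^2:d_j^Hf(a_j)=0\text{ for all }j\}=\mathcal R^\perp .
$$

Let $\Pi$ be the orthogonal projector onto $\mathcal R$. The reproducing property of the Cauchy kernel gives, for $|t|>1$, $a=1/\bar t$ and $c\in\mathbb C^k$,

$$
(I-\Pi)\frac{c}{z-t}=\frac{\Theta(z)\Theta(a)^Hc}{z-t}. \tag{3}
$$

Hence the relative error for a unit vector $c$ is $\|\Theta(a)^Hc\|$. Formula (3) also shows that reordering the data only multiplies $\Theta$ on the right by a constant unitary matrix.

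**Definition 3.1.** Let $\Theta^{(j)}$ be the product for the data with $(a_j,d_j)$ omitted. The directions are *$\eta$-generic*, with $0<\eta\le1$, if

$$
\|\Theta^{(j)}(a_j)^Hd_j\|\ge\eta\,\|\Theta^{(j)}(a_j)\|,\qquad j=1,\dots,N.
$$

The next lemma is a leave-one-out argument of the kind used in smoothed analysis [16].

**Lemma 3.2.** *Uniformly random directions are $\eta$-generic with $\eta=\sqrt{\delta/(kN)}$, with probability at least $1-\delta$.*

*Proof.* Condition on all directions except $d_j$, and let $v$ be a leading left singular vector of $\Theta^{(j)}(a_j)$. The $j$th inequality holds if $|v^Hd_j|\ge\eta$. This fails with probability $1-(1-\eta^2)^{k-1}\le k\eta^2$. Summing over $j$ proves the lemma. ∎

**Theorem 3.3.** *Let $a_1,\dots,a_N\in\mathbb D$ be distinct and let the directions be $\eta$-generic. For every $z\in\mathbb D\setminus\{a_1,\dots,a_N\}$,*

$$
\operatorname{cond}\Theta(z)\le\frac{\Omega(z)^2}{\eta},\qquad \Omega(z)=1+\sum_{j=1}^N\frac{1-|b_j(z)|^2}{2|b_j(z)|}.
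$$

*In particular, all singular values of $\Theta(z)$ lie within a factor $\Omega(z)^2/\eta$ of $|B(z)|^{1/k}$.*

*Proof.* *Step 1: bounds at the points $a_j$.* Put $\nu_j=\|\Theta^{(j)}(a_j)\|>0$. Ordering the data so that $a_j$ comes last gives

$$
\Theta=\Theta^{(j)}\big(I+(b_j-1)uu^H\big)U,
$$

where $U$ is a constant unitary matrix and $u$ is the normalized vector $\Theta^{(j)}(a_j)^Hd_j$. Consequently $b_j\Theta^{-1}$ is analytic at $a_j$, with value

$$
U^Huu^H\Theta^{(j)}(a_j)^{-1}=\frac{U^Hu\,d_j^H}{\|\Theta^{(j)}(a_j)^Hd_j\|}.
$$

We obtain

$$
\|\Theta(a_j)\|\le\nu_j,\qquad \|(b_j\Theta^{-1})(a_j)\|\le\frac1{\eta\,\nu_j}. \tag{4}
$$

*Step 2: a scalar comparison function.* Among all subsets $S\subseteq\{1,\dots,N\}$, choose one that maximizes

$$
\prod_{i,j\in S,\ i<j}|b_i(a_j)|\ \prod_{j\in S}\nu_j^{-1}.
$$

Note that $|b_i(a_j)|=|b_j(a_i)|$. Removing or adding one index cannot increase the product, so

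$$
|B_{S\setminus\{j\}}(a_j)|\ge\nu_j\quad(j\in S),\qquad |B_S(a_j)|\le\nu_j\quad(j\notin S). \tag{5}
$$

*Step 3: residues.* The function $F=\Theta/B_S$ is unitary on the circle. In $\mathbb D$, it has at most simple poles, at the $a_j$ with $j\in S$. Its inverse has at most simple poles, at the $a_j$ with $j\notin S$. Since $b_j'(a_j)=(1-|a_j|^2)^{-1}$, the inequalities (4) and (5) yield

$$
\|\operatorname{Res}_{a_j}F\|\le1-|a_j|^2,\qquad \|\operatorname{Res}_{a_j}F^{-1}\|\le\frac{1-|a_j|^2}{\eta}.
$$

The hypothesis and the conclusion of the theorem are invariant under automorphisms of $\mathbb D$, so we may assume that $z=0$. Integrating $F(w)/w$ and $F(w)^{-1}/w$ over the unit circle gives

$$
\|F(0)\|\le1+\sum_{j\in S}\frac{1-|a_j|^2}{|a_j|},\qquad
\|F(0)^{-1}\|\le\frac1\eta\Big(1+\sum_{j\notin S}\frac{1-|a_j|^2}{|a_j|}\Big).
$$

By the inequality of arithmetic and geometric means, the product is at most $\Omega(0)^2/\eta$. Finally, $\operatorname{cond}\Theta=\operatorname{cond}F$ and $\det\Theta=B$. ∎

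The factor $\Omega$ is singular at the points $a_j$. On connected sets this singularity can be removed.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, let $\mathbb F\subset\mathbb D$ be connected. Let $r>0$ be such that every $z\in\mathbb F$ admits a $w\in\mathbb F$ with $|w-z|/|1-\bar zw|\ge r$. Then*

$$
\sup_{\mathbb F}\|\Theta\|\le\frac{30N^6}{\eta\,r^2}\,\sup_{\mathbb F}|B|^{1/k}.
$$

*Proof.* By invariance, it suffices to bound $\|\Theta(0)\|$ when $0\in\mathbb F$. Let $B_*$ be the Blaschke product with zeros $|a_j|$. Then

$$
|B_*(|w|)|\le|B(w)|\le|B_*(-|w|)|.
$$

The moduli of the points of $\mathbb F$ cover $[0,r]$, so $|B_*|\le\sup_{\mathbb F}|B|$ on this interval.

Put $s=r/N^2$, and let $g_0$ be the Green function of the complement of $[0,r]$. Every pole $y$ of $B_*$ lies in $(1,\infty]$. The points $-s$, $\infty$, $y$ therefore lie in this order on a hyperbolic geodesic of that complement, whence

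$$
g_0(-s,y)\le g_0(-s,\infty)=\operatorname{arccosh}(1+2s/r)\le2/N.
$$

The maximum principle gives $|B_*(-s)|\le e^2\max_{[0,r]}|B_*|$. Thus $|B|\le e^2\sup_{\mathbb F}|B|$ on the disc $|w|\le s$.

Since $(1-|a_j|^2)(1-|w|^2)\le|1-\bar a_jw|$, we have $\Omega(w)\le1+\sum_j(2|w-a_j|)^{-1}$. The area mean of $\Omega$ over $|w|\le s$ is therefore at most $1+N/s\le2N^3/r$. Now average the subharmonic function $\log\|\Theta\|$ over this disc, and apply Theorem 3.3 and Jensen's inequality. The resulting constant is at most $4e^2<30$. ∎

**Remark 3.5.** By (3), $\|\Theta^{(j)}(a_j)^Hd_j\|^2$ is the ratio of the Gram determinants of the normalized basis functions with and without the $j$th one. Directions that maximize the Gram determinant are thus $1$-generic, and Theorem 3.3 applies to them as well.

In tangential ADI [8, 9], one prescribes the vectors $u_j$ in (2), which act on the current residual. Drawing these at random behaves differently. The computation is the standard one for rotation-invariant random products [19].

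**Proposition 3.6.** *Let $0<c<1/2$, and let $z\in\mathbb D$ satisfy $c\le|b_j(z)|\le1-c$ for all $j$. Form the product in (2) with independent uniform unit vectors $u_j$. There is a $\gamma>0$, depending only on $k$ and $c$, such that $\|\Theta(z)\|\ge e^{\gamma N}|B(z)|^{1/k}$ with probability at least $1-e^{-\gamma N}$.*

*Proof.* Multiplying the row $e_1^H$ by the successive factors gives

$$
\|e_1^H\Theta(z)\|^2=\prod_{j=1}^N\big(1-\beta_j+\beta_j|b_j(z)|^2\big),
$$

where $\beta_j$ is the squared cosine of the angle between $u_j$ and $\Theta_{j-1}(z)^He_1$. By unitary invariance, the $\beta_j$ are independent and identically distributed in $(0,1)$, with mean $1/k$. Strict concavity gives $\log(1-\beta+\beta y)>\beta\log y$ for $0<\beta,y<1$. By compactness, the expected logarithm of the $j$th factor exceeds $k^{-1}\log|b_j(z)|^2$ by at least some $\gamma_0(k,c)>0$. These logarithms lie in $[2\log c,0]$, so Hoeffding's inequality completes the proof. ∎

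## 4. Tangential rational Krylov subspaces

Let $\mathbb E\subset\mathbb C$ be compact and convex, with more than one point, and let the distinct poles $\zeta_j$ lie outside $\mathbb E$. For $A\in\mathbb C^{m\times m}$ with numerical range in $\mathbb E$ and $W\in\mathbb C^{m\times k}$, the tangential rational Krylov subspace is the range of

$$
V=\big[(A-\zeta_1I)^{-1}Wd_1,\ \dots,\ (A-\zeta_NI)^{-1}Wd_N\big].
$$

Let $Q$ have orthonormal columns, with range containing that of $V$, and put $A_Q=Q^HAQ$. In particular, the columns of $W$ may be added to the subspace, as in [1].

**Theorem 4.1.** *Let $\mathbb E$ and the poles be as above, and let $\mathcal B$ be given by (1).*

*(a) Let the directions be uniformly random. With probability at least $1-\delta$, simultaneously for all such $A$, $W$, $Q$ and all $t\notin\mathbb E\cup\{\zeta_1,\dots,\zeta_N\}$,*

$$
\big\|(A-tI)^{-1}W-Q(A_Q-tI)^{-1}Q^HW\big\|\le24k\sqrt{\frac{kN}\delta}\,\Big(1+\sum_{j=1}^N\sinh g(t,\zeta_j)\Big)^2\,\frac{\mathcal B(t)^{1/k}\,\|W\|}{\operatorname{dist}(t,\mathbb E)}.
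$$

*(b) For every such $t$, there are a normal matrix $A$ with spectrum in $\mathbb E$ and a nonzero $W$ such that, for all directions,*

$$
\min_{Z\in\mathbb C^{N\times k}}\big\|(A-tI)^{-1}W-VZ\big\|\ge\frac{\mathcal B(t)^{1/k}\,\|W\|}{(N+1)\max_{z\in\mathbb E}|z-t|}.
$$

*Proof.* (a) Let $\Psi$ map $|w|>1$ conformally onto the complement of $\mathbb E$, with $\Psi(\infty)=\infty$. We use the Faber transform $\mathcal F$, the linear map given on simple fractions by

$$
\mathcal F\Big[\frac1{w-\omega}\Big](z)=\frac{\Psi'(\omega)}{z-\Psi(\omega)},\qquad|\omega|>1.
$$

If the numerical range of $A$ lies in $\mathbb E$, then [3]

$$
\|(\mathcal Ff)(A)+f(0)I\|\le2\max_{|w|=1}|f(w)|. \tag{6}
$$

Indeed, on a circle of radius slightly larger than one, $T(w)=w\Psi'(w)(\Psi(w)I-A)^{-1}$ satisfies $T+T^H\succeq0$ by convexity. The mean of $T+T^H$ is $2I$, and the mean of $f\,(T+T^H)$ is the matrix in (6). In particular, $\|(\mathcal Ff)(A)\|\le3\max_{|w|=1}|f(w)|$.

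Write $\zeta_j=\Psi(\omega_j)$ and $t=\Psi(\omega)$. Form $\Theta$ from the points $a_j=1/\bar\omega_j$ and the directions $d_j$, and put $a=1/\bar\omega$. By (3),

$$
f(w)=\frac{\Theta(w)\Theta(a)^H}{w-\omega}
$$

is $(w-\omega)^{-1}I$ minus simple fractions at the $\omega_j$ whose residues have range in $\operatorname{span}\{d_j\}$. Applied entrywise, the Faber transform preserves these directions. Thus, for certain $c_j\in\mathbb C^k$,

$$
E(z):=\frac{(\mathcal Ff)(z)}{\Psi'(\omega)}=\frac I{z-t}-\sum_{j=1}^N\frac{d_jc_j^H}{z-\zeta_j}. \tag{7}
$$

For a unit vector $x\in\mathbb C^k$ we have

$$
\Big((A-tI)^{-1}W-\sum_j(A-\zeta_jI)^{-1}Wd_jc_j^H\Big)x=\sum_{l=1}^k(e_l^HEx)(A)\,We_l .
$$

By (6), the norm of this vector is at most

$$
\frac{3k\,\|\Theta(a)\|\,\|W\|}{|\Psi'(\omega)|\,(|\omega|-1)}\le\frac{12k\,\|\Theta(a)\|\,\|W\|}{\operatorname{dist}(t,\mathbb E)}.
$$

The last step is Koebe's quarter theorem for $\Psi^{-1}$ on the disc of radius $\operatorname{dist}(t,\mathbb E)$ around $t$.

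The same estimate holds for $(A_Q,Q^HW)$. Moreover, $(A-\zeta_jI)^{-1}Wd_j$ lies in the range of $Q$, and hence equals $Q(A_Q-\zeta_jI)^{-1}Q^HWd_j$. The sums over $j$ therefore cancel in the difference, and

$$
\big\|(A-tI)^{-1}W-Q(A_Q-tI)^{-1}Q^HW\big\|\le\frac{24k\,\|\Theta(a)\|\,\|W\|}{\operatorname{dist}(t,\mathbb E)}. \tag{8}
$$

This holds for every $t\notin\mathbb E$. Since $|b_j(a)|=e^{-g(t,\zeta_j)}$, part (a) follows from Lemma 3.2 and Theorem 3.3. The event in that lemma does not involve $A$, $W$, $Q$ or $t$.

(b) Let $E$ have the form (7), with arbitrary $d_j$ and $c_j$. The function $R(z)=(z-t)E(z)$ is bounded at infinity and satisfies $R(t)=I$. Its determinant has at most simple poles, at the $\zeta_j$. The maximum principle for $\log|\det R|-\sum_jg(\cdot,\zeta_j)$ gives

$$
\max_{\mathbb E}\|R\|\ge\mathcal B(t)^{1/k}.
$$

Choose $x_0,\dots,x_N\in\mathbb E$ to maximize the modulus of the collocation determinant of the functions $(z-t)^{-1}$ and $(z-\zeta_j)^{-1}$. Their Lagrange functions are bounded by one on $\mathbb E$, so $\|E(z)x\|\le\sum_i\|E(x_i)x\|$ for $z\in\mathbb E$ and $x\in\mathbb C^k$.

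Take $A=\operatorname{diag}(x_i)\otimes I_k$ and $W=\mathbf 1\otimes I_k$, so that $\|W\|=\sqrt{N+1}$. If $Z$ has rows $c_j^H$, then $(A-tI)^{-1}W-VZ$ consists of the blocks $E(x_i)$. Its norm is thus at least $\max_{\mathbb E}\|E\|/\sqrt{N+1}$, which proves (b). ∎

The block subspace with the same poles reaches $\mathcal B(t)$ with $kN$ vectors. The random tangential subspace reaches $\mathcal B(t)^{1/k}$ with $N$ vectors, which is the same rate per vector. For Hermitian matrices the rate is explicit.

**Corollary 4.2.** *Let $\lambda>0$ and $\kappa\ge9$. There are $N$ distinct negative poles for which uniformly random directions have the following property, with probability at least $1-\delta$. For every Hermitian $A$ with spectrum in $[\lambda,\kappa\lambda]$, every $W$, and every function $f(z)=\int_{(-\infty,0]}(z-t)^{-1}d\mu(t)$ with $\mu\ge0$ and $f(\lambda)<\infty$,*

$$
\|f(A)W-Qf(A_Q)Q^HW\|\le C\,\frac{k^{3/2}N^{13/2}}{\sqrt\delta}\,\exp\Big(-\frac{\pi^2N}{k\log(16\kappa)}\Big)f(\lambda)\,\|W\|,
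$$

*where $C$ is an absolute constant.*

*Proof.* Take $\mathbb E=[\lambda,\kappa\lambda]$ and $\Psi'(\infty)>0$. The points $t\le0$ correspond to $a\in\mathbb F=[-\theta,0]$, where $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)\ge1/2$. Hence Corollary 3.4 applies with $r=1/4$.

The map $y=(1-a)/(1+a)$ takes $\mathbb F$ to $[1,\sqrt\kappa]$. For real $a_j$ it turns $|b_j(a)|$ into $|y-y_j|/|y+y_j|$. Zolotarev's extremal function has $N$ distinct zeros $y_j\in(1,\sqrt\kappa)$, and by [20, Section 3],

$$
\max_{1\le y\le\sqrt\kappa}\ \prod_{j=1}^N\Big|\frac{y-y_j}{y+y_j}\Big|\le2\exp\Big(-\frac{\pi^2N}{\log(16\kappa)}\Big).
$$

Choose the corresponding poles and integrate (8) against $\mu$, using $\operatorname{dist}(t,\mathbb E)=\lambda-t$. ∎

The prefactor does not depend on $\kappa$, so the poles may range over any number of orders of magnitude.

## 5. Arbitrary nodes and weights

We return to general $\ell$ and to the discrete setting of [1]. Take $n=k\ell+N$ nodes $z_i\in\mathbb C$ with nonzero weights $w_i\in\mathbb C^k$. We list the nodes and poles together as $x_1,\dots,x_M$, where $M=n+N$. We assume that these points are distinct, and we denote their diameter by $\Delta$.

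**Definition 5.1.** The data are *regular* if $\sum_i|w_i^H\phi(z_i)|^2>0$ for all nonzero $\phi\in\mathcal R$. For $0<\varepsilon<1$, they are *$\varepsilon$-regular* if they stay regular when every weight and every direction is changed by at most $\varepsilon$ times its norm.

Regularity means that the discrete inner product is positive definite, so $\varepsilon$ measures the distance to a breakdown. Random data are far from breakdown. This is an instance of the principle of Demmel [18], and in our case it has a short direct proof.

**Lemma 5.2.** *Let the $kM$ entries of the weights and directions be independent complex random variables, each with density at most $1/(\pi\sigma^2)$ and second absolute moment at most one. With probability at least $1-\delta$, the data are $\varepsilon$-regular with*

$$
\varepsilon=\frac\sigma{12}\Big(\frac\delta{kM}\Big)^{3/2}.
$$

*Proof.* Collect the entries of all $\bar w_i$ and $d_j$ in a vector $\xi$, and let $\tau(\xi)$ be the determinant of the map $\phi\mapsto(w_i^H\phi(z_i))_i$ in the basis of Definition 2.1. This polynomial has degree at most one in each variable. It is not identically zero: give all poles and $N+\ell$ nodes the vector $e_1$, and give each other coordinate vector to $\ell$ nodes.

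The density bound implies $\mathrm E|\xi_i+c|^{-1}\le2/\sigma$ for every $c\in\mathbb C$. Let $J$ be a set of variables with $\partial_J\tau\not\equiv0$, and let $i\in J$. Almost surely $\tau=(\xi_i+c)\,\partial_i\tau$, where $c$, $\partial_i\tau$ and $\partial_J\tau$ do not depend on $\xi_i$. Integrating over $\xi_i$ and using induction gives $\mathrm E|\partial_J\tau/\tau|\le(2/\sigma)^{|J|}$. With $r=\delta\sigma/(8kM)$, Taylor's formula yields

$$
\mathrm E\max_{\|y\|_\infty\le r}\Big|\frac{\tau(\xi+y)}{\tau(\xi)}-1\Big|\le\Big(1+\frac{2r}\sigma\Big)^{kM}-1\le\frac\delta2 .
$$

By Markov's inequality, $\tau$ has no zero in this polydisc, except with probability $\delta/2$. Likewise $\|\xi\|\le\sqrt{2kM/\delta}$, except with probability $\delta/2$. It remains to note that $\varepsilon\sqrt{2kM/\delta}\le r$. ∎

Definition 5.1 is invariant under rescaling of the vectors. The lemma therefore covers uniformly random vectors, with $\sigma=1$. Since the means are arbitrary, it also covers Gaussian perturbations of fixed data.

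For regular data, there is a unique $k\times k$ function $Y$ such that the columns of $Y(z)-z^\ell I$ belong to $\mathcal R$ and $w_i^HY(z_i)=0$ for all $i$. It takes the place of the node polynomial. Its determinant vanishes at the nodes, has at most simple poles at the $\zeta_j$, and behaves like $z^{k\ell}$ at infinity. Hence

$$
\det Y(z)=\rho(z):=\frac{\prod_i(z-z_i)}{q(z)},\qquad q(z)=\prod_j(z-\zeta_j).
$$

The function $P=qY$ is a monic matrix polynomial of degree $N+\ell$. Since $Y^{-1}=\operatorname{adj}(Y)/\rho$ is analytic at the $\zeta_j$, the inverse $P^{-1}$ has at most simple poles, at the points $x_\alpha$. We put

$$
P_\alpha=P(x_\alpha),\qquad T_\alpha=\operatorname{Res}_{x_\alpha}P^{-1},\qquad G_{\alpha\beta}=\frac{P_\alpha T_\beta}{x_\alpha-x_\beta}\quad(\alpha\ne\beta).
$$

The next lemma replaces the local bounds (4). It is a version of the comparison between the structured singular value and its diagonal scaling bound [17].

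**Lemma 5.3.** *If the data are $\varepsilon$-regular, there are numbers $\nu_\alpha>0$ such that*

$$
\|G_{\alpha\beta}\|\le K\,\frac{\nu_\alpha}{\nu_\beta}\quad(\alpha\ne\beta),\qquad K=\frac{3k\sqrt M}\varepsilon .
$$

*Proof.* Let $R_\alpha$ be the constant term in the Laurent series of $P^{-1}$ at $x_\alpha$. From $PP^{-1}=I$ we get

$$
P_\alpha T_\alpha=0,\qquad P'(x_\alpha)T_\alpha+P_\alpha R_\alpha=I.
$$

For any vectors $y_\beta\in\mathbb C^k$, the function

$$
f(z)=P(z)\sum_\beta\frac{T_\beta y_\beta}{z-x_\beta}
$$

is therefore a polynomial of degree less than $N+\ell$, and

$$
f(x_\alpha)=y_\alpha+u_\alpha,\qquad u_\alpha=-P_\alpha R_\alpha y_\alpha+\sum_{\beta\ne\alpha}G_{\alpha\beta}y_\beta .
$$

The vector $u_\alpha$ lies in the range of $P_\alpha$. It is thus orthogonal to the weight if $x_\alpha$ is a node, and parallel to the direction if $x_\alpha$ is a pole.

We claim that it is impossible to have

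$$
\|y_\alpha\|\le\tfrac\varepsilon2\|u_\alpha\|\ \text{ for all }\alpha,\qquad y_\alpha\ne0\ \text{ for some }\alpha. \tag{9}
$$

Suppose that (9) holds. Then $f\ne0$. Where $y_\alpha=0$ we leave the data unchanged. At any other pole, write $u_\alpha=c\,d_j$ and replace $d_j$ by $d_j+y_\alpha/c$, which is parallel to $f(x_\alpha)$. The relative change is at most $\varepsilon/2$. At any other node, replace the weight by its projection onto $f(x_\alpha)^\perp$. The relative change is at most $\|y_\alpha\|/(\|u_\alpha\|-\|y_\alpha\|)\le\varepsilon$. Now $f/q$ lies in the perturbed space and is annihilated by all perturbed weights, which contradicts $\varepsilon$-regularity.

Let $\Gamma$ be the nonnegative matrix with zero diagonal and entries $\Gamma_{\alpha\beta}=\|G_{\alpha\beta}\|_F^2$. Let $\lambda$ be its spectral radius, and let $v\ge0$ be a nonzero vector with $\Gamma v=\lambda v$. Suppose that $\lambda>4k^2M/\varepsilon^2$.

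Draw the $y_\beta$ as independent centered complex Gaussian vectors with covariance $v_\beta I$. If $v_\alpha=0$, the inequality in (9) is trivial. Otherwise, conditionally on $y_\alpha$, the vector $u_\alpha$ is Gaussian with a covariance of trace $\lambda v_\alpha$. One of its coordinates has variance at least $\lambda v_\alpha/k$, so

$$
\Pr\Big(\|u_\alpha\|<\frac2\varepsilon\|y_\alpha\|\Big)\le\frac k{\lambda v_\alpha}\cdot\frac{4\,\mathrm E\|y_\alpha\|^2}{\varepsilon^2}=\frac{4k^2}{\lambda\varepsilon^2}<\frac1M.
$$

Then (9) holds with positive probability, a contradiction. Hence $\lambda<K^2$.

The positive vector $\tilde v=\sum_{j\ge0}K^{-2j}\Gamma^j\mathbf 1$ satisfies $\Gamma\tilde v\le K^2\tilde v$. The lemma follows with $\nu_\alpha=\tilde v_\alpha^{1/2}$. ∎

**Theorem 5.4.** *Let the nodes and poles be distinct and let the data be $\varepsilon$-regular. For every $z\notin\{x_1,\dots,x_M\}$,*

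$$
\operatorname{cond}Y(z)\le\Xi(z)^2,\qquad\Xi(z)=1+\frac{3kM^{3/2}}\varepsilon\sum_{\alpha=1}^M\frac\Delta{|z-x_\alpha|}.
$$

*In particular, all singular values of $Y(z)$ lie within a factor $\Xi(z)^2$ of $|\rho(z)|^{1/k}$.*

*Proof.* Take the $\nu_\alpha$ from Lemma 5.3. Among the subsets $S\subseteq\{1,\dots,M\}$ with $N+\ell$ elements, choose one that maximizes

$$
\prod_{\alpha,\beta\in S,\ \alpha<\beta}|x_\alpha-x_\beta|\ \prod_{\alpha\in S}\nu_\alpha^{-1},
$$

and put $p(z)=\prod_{\alpha\in S}(z-x_\alpha)$. Exchanging $\alpha\in S$ for $\beta\notin S$ cannot increase the product, so

$$
\frac{|p(x_\beta)|}{|p'(x_\alpha)|}\,\frac{\nu_\alpha}{\nu_\beta}\le|x_\alpha-x_\beta|\le\Delta. \tag{10}
$$

Since $P$ and $p$ are monic of the same degree, $F=P/p$ satisfies

$$
F(z)=I+\sum_{\alpha\in S}\frac{C_\alpha}{z-x_\alpha},\qquad F(z)^{-1}=I+\sum_{\beta\notin S}\frac{C_\beta}{z-x_\beta},
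$$

with $C_\alpha=P_\alpha/p'(x_\alpha)$ for $\alpha\in S$ and $C_\beta=p(x_\beta)T_\beta$ for $\beta\notin S$. Lemma 5.3 and (10) give

$$
\Big\|\frac{C_\alpha C_\beta}{x_\alpha-x_\beta}\Big\|=\frac{|p(x_\beta)|}{|p'(x_\alpha)|}\,\|G_{\alpha\beta}\|\le K\Delta .
$$

All residues of $FF^{-1}=I$ vanish, which means that

$$
C_\alpha=-\sum_{\beta\notin S}\frac{C_\alpha C_\beta}{x_\alpha-x_\beta}\quad(\alpha\in S),\qquad C_\beta=\sum_{\alpha\in S}\frac{C_\alpha C_\beta}{x_\alpha-x_\beta}\quad(\beta\notin S).
$$

Hence every residue of $F$ and of $F^{-1}$ has norm at most $MK\Delta$, and $\|F(z)^{\pm1}\|\le\Xi(z)$. The theorem follows because $Y$ is a scalar multiple of $F$ and $\det Y=\rho$. ∎

## 6. Connection to rational approximation

### 6.1. Interpolation of analytic functions

For regular data, a vector function $f$ has a unique interpolant $\phi\in\mathcal R$ with $w_i^H\phi(z_i)=w_i^Hf(z_i)$. It uses one scalar sample per node. Theorem 5.4 gives the Hermite–Walsh estimate with the ratio $|\rho(z)/\rho(t)|$ replaced by its $k$th root.

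**Corollary 6.1.** *Let the data be $\varepsilon$-regular. Let $f$ be analytic inside and on a rectifiable Jordan curve $\mathcal C$ that encloses the nodes and avoids the poles. For $z$ inside $\mathcal C$ and different from the $x_\alpha$,*

$$
\|f(z)-\phi(z)\|\le\frac{\Xi(z)^2}{2\pi}\int_{\mathcal C}\Xi(t)^2\,\Big|\frac{\rho(z)}{\rho(t)}\Big|^{1/k}\,\frac{\|f(t)\|}{|t-z|}\,|dt| .
$$

*Proof.* As functions of $z$, the columns of $(I-Y(z)Y(t)^{-1})/(t-z)$ belong to $\mathcal R$ and interpolate those of $I/(t-z)$. By linearity and Cauchy's formula,

$$
f(z)-\phi(z)=\frac1{2\pi i}\int_{\mathcal C}\frac{Y(z)Y(t)^{-1}f(t)}{t-z}\,dt .
$$

Apply Theorem 5.4 at $z$ and at $t$. ∎

For the Cauchy kernel the exponent cannot be improved, since $\|Y(z)Y(t)^{-1}\|\ge|\rho(z)/\rho(t)|^{1/k}$ for all regular data.

### 6.2. Conditioning of the basis

Normalize the weights and directions to unit length. Suppose that all points $x_\alpha$ lie in the closed unit disc, at mutual distances at least $h$, and put

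$$
\Xi_0=1+\frac{12kM^{7/2}}{\varepsilon h}.
$$

For the random data of Lemma 5.2, $\Xi_0$ is polynomial in $k$, $M$, $1/h$, $1/\sigma$ and $1/\delta$.

**Corollary 6.2.** *Let such data be $\varepsilon$-regular.*

*(a) If $\ell=0$, then the Cauchy-like matrix $L=[w_i^Hd_j/(z_i-\zeta_j)]$ and the Cauchy matrix $L_1=[1/(z_i-\zeta_j)]$ satisfy*

$$
|(L^{-1})_{ji}|\le4\,\Xi_0^4\,|(L_1^{-1})_{ji}|^{1/k}\qquad\text{for all }i,j.
$$

*(b) If $N=0$, let $Z=\operatorname{diag}(z_i)$ and let $W$ have rows $w_i^H$. The block Krylov matrix $L=[W,ZW,\dots,Z^{\ell-1}W]$ and the $n\times n$ Vandermonde matrix $L_1=[z_i^{j-1}]$ satisfy*

$$
\|L^{-1}\|\le6n\,\Xi_0^4\,\|L_1^{-1}\|^{1/k}.
$$

*Proof.* Put $s=h/(2M)\le1/M$. Then $\Xi(z)\le\Xi_0$ whenever $z$ is at distance at least $s$ from all $x_\alpha$. The vector and scalar Lagrange functions of the node $z_i$ are

$$
\phi_i(z)=\frac{Y(z)\,(\operatorname{Res}_{z_i}Y^{-1})\,w_i}{z-z_i},\qquad l_i(z)=\frac{\rho(z)}{\rho'(z_i)(z-z_i)}.
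$$

Indeed, expanding $YY^{-1}=I$ at $z_i$ shows that $\phi_i$ is analytic there and that $w_i^H\phi_i(z_i)=1$.

On the circle $|z-z_i|=s$ we have

$$
|\rho(z)|\ge\Big(1-\frac1{2M}\Big)^Ms\,|\rho'(z_i)|\ge\frac s2|\rho'(z_i)|.
$$

Theorem 5.4 thus gives $\|\operatorname{Res}_{z_i}Y^{-1}\|\le s\,\Xi_0^2\,(2/(s|\rho'(z_i)|))^{1/k}$. A second application of the theorem yields

$$
\|\phi_i(z)\|\le2\,\Xi_0^4\,|l_i(z)|^{1/k}\qquad\text{if }\min_\alpha|z-x_\alpha|\ge s. \tag{11}
$$

In (a), the residues of $\phi_i$ and $l_i$ at $\zeta_j$ are $(L^{-1})_{ji}d_j$ and $(L_1^{-1})_{ji}$. On the circle $|z-\zeta_j|=s$ we have $|l_i|\le2|(L_1^{-1})_{ji}|/s$. Integrating (11) over this circle proves (a).

In (b), the $i$th columns of $L^{-1}$ and $L_1^{-1}$ contain the coefficients of $\phi_i$ and $l_i$. On $|z|=1+1/n$ we have $|l_i|\le e\sqrt n\,\|L_1^{-1}\|$. By Parseval's identity and (11), each column of $L^{-1}$ has norm at most $2e\sqrt n\,\Xi_0^4\|L_1^{-1}\|^{1/k}$, which proves (b). ∎

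In contrast to the bounds in [12, 13], the gap enters the prefactor in (b) only to a fixed power. All exponential growth is determined by the scalar problem for the actual nodes.

**Example 6.3.** Take $\ell=0$, $n$ equispaced nodes on the unit circle and $n$ equispaced poles on the circle of radius $3/2$, with random data as in Lemma 5.2. Apart from the constant basis functions, this is the setting of the first experiment in [1]. After scaling the points by $2/3$, we have $\rho(z)=(z^n-c_1)/(z^n-c_2)$ with $|c_1|=(2/3)^n$ and $|c_2|=1$. Hence $|(L_1^{-1})_{ji}|\le8(3/2)^n$, while $\|L\|\le3n$ and $1/h=O(n)$. With probability at least $1-\delta$,

$$
(3/2)^{\lfloor(n-1)/k\rfloor}\le\operatorname{cond}L\le\operatorname{poly}(k,n,1/\sigma,1/\delta)\,(3/2)^{n/k}.
$$

The upper bound is Corollary 6.2(a). The lower bound follows from [20, Theorem 2.1], by which the $(1+kj)$th singular value of $L$ is at most $(2/3)^j\|L\|$. For $k=2$, the condition number of the basis that is orthogonalized thus grows at the exact exponential rate $(3/2)^{n/2}$.

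## 7. Conclusion and future work

For distinct poles, independent random directions spread the scalar convergence factor evenly over the $k$ components, up to the polynomial factors in Theorems 3.3 and 5.4. Worst-case bounds for scalar rational Krylov methods based on the product (1) therefore carry over to tangential subspaces with the exponent $1/k$, and no other directions improve that exponent for all matrices. Adaptive directions may still gain on a particular matrix.

We have not optimized the polynomial factors. It remains open whether the greedy directions of [7] satisfy a bound like Theorem 3.3; they depend on one another, so Lemma 3.2 does not apply. Another question is whether the exponential loss of orthogonality reported in [1] can be derived from the growth rate in Example 6.3 by a rounding error analysis.
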